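# Orbit Reduce Can Turn Size-Weighted Gossip into a Ratchet: A Tight Cubic Exponent for Nearly Balanced LEO Constellations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized federated learning in a low Earth orbit (LEO) constellation can alternate exact averaging inside each plane with gossip across planes. DFedSat weights both stages by dataset size, but its analysis assumes double stochasticity, which generally fails for unequal sizes. We determine how far its guarantee extends. Consider $M$ planes of $K\ge7$ satellites, $C$ gossip rounds per training round, and a common packet success probability $p$. Let all sizes lie within a factor $1\pm\delta$ of a common value, with $\delta$ below an absolute constant. Up to constant factors, the worst-case consensus time of the expected models is
$$\Big(1+\frac{M^2}{pC}\Big)\exp\Big(\Theta\Big(\frac{\delta^3M}{\sqrt{1+pC}}\Big)\Big).$$
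The lower bound holds even when every plane holds the same amount of data. When the exponent is large, it also gives the order of the worst-case squared bias of the consensus weights. For $C=1$, $K\ge5$ and a finite set of sizes, we classify all mirror-symmetric rules that compute positive weights from a satellite's size and those of its two inter-plane neighbors. Five explicit families mix in polynomial time. Every other rule is exponentially slow in the worst case and at least stretched-exponentially slow for typical independent sizes.

## I. Introduction

Links inside an orbital plane are stable, while links between planes lose packets. The DFedSat algorithm of Yang, Zhang and Liu [1] treats them separately. Each plane first averages its models exactly, in a step called *orbit reduce*. Satellites then gossip with adjacent planes, replacing lost packets by their own parameters. Both steps weight a model by the size of its owner's dataset.

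The convergence proof in [1] takes both mixing matrices to be doubly stochastic, as they are for equal sizes. A small imbalance looks harmless, because each stage remains reversible with respect to nearly uniform weights. For a single reversible matrix, such a perturbation changes the spectral gap by a constant factor. Here, however, the two stages preserve slightly different weights, and the discrepancy can accumulate from plane to plane.

Existing analyses do not measure this effect. Work on compensated packet losses studies the fluctuations that losses cause [2], [3]. Recent work on row-stochastic mixing designs the matrix to have the desired weights [4] or changes the algorithm [5].

The closest results concern time-varying networks. Equal-neighbor averaging can take exponential time when degrees fluctuate [6]. Walks with bounded time-dependent conductances can be ballistic [7] or forget their starting point exponentially slowly [8]. The underlying idea, that alternating unbiased dynamics can create a current, is that of Parrondo's games [9] and Brownian ratchets [10].

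The examples in [6]–[8] are free to design the sequence of graphs or conductances. In DFedSat, one static array of sizes determines both stages, and one stage is an exact, correctly weighted average. We show that this structure cancels the current to second order in the imbalance, but not to third order.

The contributions are as follows.

- For small $\delta$, $K\ge7$, and every $p$ and $C$, we construct sizes that slow consensus by a factor of order $\exp(\Omega(z))$, where $z=\delta^3M/\sqrt{1+pC}$. For large $z$, they create an error floor $\Omega(z\zeta^2)$ on quadratic losses of heterogeneity $\zeta$.
- For small $\delta$, we prove that no sizes slow the expected models by more than a factor of order $\exp(O(z))$. The equal-size rate therefore survives in the worst case exactly when $1+pC=\Omega(\delta^6M^2)$.
- For $C=1$, we classify the three-point weighting rules that avoid the slowdown. We also find the exact worst-case weight distortion of DFedSat when success probabilities vary between links.

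Section II gives the model, and Section III describes the construction. Section IV states the results, Section V evaluates two examples, and Section VI concludes. Proofs are in the appendices.

*Notations:* The letters $A,c$ denote positive absolute constants that may change between occurrences, and $x\lesssim y$ means $x\le Ay$. For a sequence $f$, we write $\nabla f(m)=f(m+1)-f(m)$ and $\operatorname{osc}f=\max f-\min f$. The identity operator is $\mathrm{Id}$.

## II. System Model

### A. Constellation and Aggregation

Satellite $(m,k)$ lies in plane $m\in\mathbb Z_M$, where $M\ge3$, and in column $k\in\{1,\dots,K\}$. Its dataset has size $D_{mk}>0$. The plane total is $\bar D_m=\sum_kD_{mk}$, and the learning objective gives plane $m$ the weight $\pi_m^*=\bar D_m/\sum_n\bar D_n$.

A training round starts with $I$ local gradient steps of size $\eta$. Orbit reduce then replaces each model $w_{mk}$ by
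$$v_m=\sum_k\frac{D_{mk}}{\bar D_m}\,w_{mk}.$$
Finally, every column runs $C$ gossip rounds. In each of them, satellite $(m,k)$ averages the models of $(m-1,k)$, $(m,k)$ and $(m+1,k)$ in proportion to their sizes.

### B. Packet Failure Model

An inter-plane packet arrives with probability $p\in(0,1]$, independently of earlier gossip rounds. A lost packet is replaced by the receiver's own. The expected gossip matrix $Q_k$ of column $k$ therefore has entries
$$Q_k(m,m\pm1)=\frac{pD_{m\pm1,k}}{D_{m-1,k}+D_{mk}+D_{m+1,k}},\tag{1}$$
with the remaining mass on the diagonal. Without local steps, the plane averages satisfy $\mathbb Ev^{t+1}=P\,\mathbb Ev^t$, where
$$P(m,n)=\sum_k\frac{D_{mk}}{\bar D_m}\,Q_k^C(m,n).\tag{2}$$
The chain $P$ is irreducible and aperiodic. Its stationary distribution $\pi$ gives the weights that the planes actually receive.

**Definition 1.** The *consensus time* $\tau$ is the least $t$ such that $\operatorname{osc}(P^tv)\le\frac12\operatorname{osc}v$ for all $v$. Equivalently, any two rows of $P^t$ are within total variation distance $1/2$. The *squared bias* is
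$$\chi^2=\sum_m\pi_m^2/\pi_m^*-1.$$

The time $\tau$ plays the role of $1/(1-\lambda_a\lambda_r^C)$ in [1, Theorem 1]. By convexity, our lower bounds also apply to the expected disagreement of the random models. Our upper bounds concern the expected models, which are the actual models when $p=1$.

## III. The Aggregation Ratchet

### A. The Mechanism

Take $C=1$, and write $P(m,m+1)=pJ_m^+/\bar D_m$ and $P(m+1,m)=pJ_m^-/\bar D_{m+1}$. If $S_{mk}$ is the denominator in (1), then
$$J_m^+=\sum_k\frac{D_{mk}D_{m+1,k}}{S_{mk}},\qquad J_m^-=\sum_k\frac{D_{mk}D_{m+1,k}}{S_{m+1,k}}.\tag{3}$$
The chain moves in the potential $\mathcal V$ defined by
$$\nabla\mathcal V(m)=\log(J_m^-/J_m^+).\tag{4}$$
With one column, the increments telescope and $\mathcal V$ is bounded. Orbit reduce sums over columns inside the logarithm. The increments then need not telescope, and $\mathcal V$ can have valleys whose depth is proportional to $M$.

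### B. The Hard Instance

For general $C$, define
$$\ell=\sqrt{1+pC},\qquad z=\frac{\delta^3M}{\ell},\qquad T_0=1+\frac{M^2}{pC}.$$
We use a two-harmonic sawtooth, a standard profile for ratchets [10]:
$$\varphi(u)=\tfrac23\sin u-\tfrac13\sin2u.$$
Let $\theta=\theta_0/\ell$ for a small absolute constant $\theta_0$. For $0\le m<M$, set
$$D_{mk}=1+\delta\,\sigma_m\,\varphi(\theta m+2\pi k/K),\tag{5}$$
where $\sigma_m=-1$ on $[0,M/4)\cup[M/2,3M/4)$ and $\sigma_m=1$ elsewhere. Every plane has total size $K$. Nevertheless, $P$ drifts toward $0$ and $M/2$, so the other planes copy their models from these two regions.

**Remark 1.** We allow real sizes. Since $\pi$ is continuous and $\tau$ is lower semicontinuous in the sizes, the lower bounds persist under fine rational approximation, and hence for integer sample counts.

## IV. Convergence Analysis

### A. DFedSat with Any Number of Gossip Rounds

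**Assumption 1.** *(Small imbalance).* After a common rescaling, $|D_{mk}-1|\le\delta\le\delta_0$, where $\delta_0>0$ is a sufficiently small absolute constant.

**Theorem 1.** Let $M\ge3$, $K\ge7$, $p\in(0,1]$, $C\ge1$ and $0<\delta\le\delta_0$. There are sizes satisfying Assumption 1, with equal plane totals, such that
$$\tau\ge c\,T_0\,e^{cz}.$$
If $z\ge z_0$, an absolute constant, the sizes (5) have this property. They also place at least $9/10$ of $\pi$ on at most $A\ell/\delta^3$ planes, and give $\chi^2\ge cz$.

*Proof.* See Appendix E. ∎

**Theorem 2.** Let $M\ge3$, $K\ge1$, $p\in(0,1]$ and $C\ge1$. All sizes satisfying Assumption 1 obey
$$\tau\le A\,T_0\,e^{Az},\qquad \max_m\pi_m\le\frac{A(1+z)}M,\qquad \chi^2\le A(1+z).$$

*Proof.* See Appendix F. ∎

**Corollary 1.** In the setting of Theorem 1 with $z\ge z_0$, fix $\zeta>0$. There are $1$-smooth scalar quadratic losses, with exact gradients and mean-square gradient heterogeneity $\zeta^2$, for which DFedSat with $\eta=1/(I\sqrt T)$ satisfies
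$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|F'(\bar w^t)|^2\ge c\,z\,\zeta^2.$$
Here $F$ is the global loss and $\bar w^t$ is the average model. This holds even when training starts at the optimum.

*Proof.* Use (5) and $f_{mk}(w)=\frac12(w-b_m)^2$, with $b_m=\zeta(M\pi_m-1)/\chi$. The $b_m$ have mean zero and mean square $\zeta^2$. Thus $F'(w)=w$, while $\pi^\top b=\zeta\chi$.

Put $\alpha=1-(1-\eta)^I\sim T^{-1/2}$. Starting from zero,
$$\mathbb Ev^t=\alpha\sum_{j<t}(1-\alpha)^jP^{j+1}b.$$
As $T\to\infty$, every entry tends to $\pi^\top b$, uniformly over $t\ge T^{3/4}$. So does each $\mathbb Ew_{mk}^{t+1}$, which is a convex combination of entries of $(1-\alpha)\mathbb Ev^t+\alpha b$. Jensen's inequality gives the lower bound $\zeta^2\chi^2$. ∎

Hence the vanishing bound of [1, Corollary 1] does not extend to unequal sizes. For fixed $\delta$, $p$ and $C$, the floor grows linearly with the number of planes.

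We use two standard facts about reversible chains below [12]. Changing conductances and stationary weights by constant factors changes the spectral gap by a constant factor. Also, absolute spectral gap $g$ implies $\tau\lesssim g^{-1}\log(2/\min_m\pi_m)$.

**Remark 2.** Orbit reduce is essential to the slowdown. Consider the one-stage baseline in [1], which averages each closed torus neighborhood in proportion to size. Its expected matrix is reversible with respect to $D_{mk}$ times the neighborhood total. Its squared bias is therefore $O(\delta^2)$, and its consensus time is $O((K^2+M^2/p)\log(MK))$. For fixed $\delta,K,p,C$, DFedSat can be exponentially slower than this baseline.

### B. General Rules with One Gossip Round

Let $C=1$, and let the sizes come from a finite set $\mathcal D$. A *three-point rule* is a positive function $q$ on $\mathcal D^3$ with
$$q(d_1,d_2,d_3)+q(d_3,d_2,d_1)<1.$$
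A satellite of size $d_2$ gives weight $q(d_1,d_2,d_3)$ to a neighbor of size $d_3$ when its other neighbor has size $d_1$. The same function is used in both directions, and orbit reduce is unchanged.

Put $\psi(d_1,d_2,d_3)=d_2\,q(d_1,d_2,d_3)$. Call the rule *telescoping* if at least one of the following holds:

1. $\psi$ is a symmetric function of $(d_2,d_3)$ alone.
2. $\psi$ is a symmetric function of $(d_1,d_2)$ alone.
3. $\psi$ is unchanged when $d_1$ and $d_3$ are exchanged.
4. $\psi$ depends only on $d_3$.
5. $\psi$ depends only on $d_1$.

**Theorem 3.** A telescoping rule has $\tau=O(p^{-1}M^2\log M)$ for all $K$ and all sizes, with a constant depending only on the rule. For every other three-point rule and every fixed $K\ge5$, the following hold for all $p$.

(a) There is $c'>0$ such that, for all large $M$, some sizes give $\tau\ge e^{c'M}$.

(b) Let the sizes be i.i.d. with a fixed law of full support on $\mathcal D$. For every $\epsilon>0$, there is $c'>0$ such that $\Pr[\tau\ge e^{c'\sqrt M}]\ge1-\epsilon$ for all large $M$.

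*Proof.* See Appendix G. ∎

DFedSat has $\psi=d_2d_3/(d_1+d_2+d_3)$, which is not telescoping once $|\mathcal D|\ge2$. Part (b) rests on Sinai's trapping mechanism for random environments [11].

**Remark 3.** The Metropolis rule $\psi=\min(d_2,d_3)/3$ repairs the consensus weights for every $C$. Each $Q_k$ is then reversible with respect to $(D_{mk})_m$, so $P$ is reversible and $\pi=\pi^*$. The Dirichlet form of $P$ is a weighted sum of those of the $Q_k^C$, and its eigenvalues are at least $-1/3$. Under Assumption 1, comparison gives $\tau=O(T_0\log M)$.

The model of [1] also permits a different success probability on each link. The worst case can then be computed exactly.

**Proposition 1.** Consider DFedSat with $C=1$, $M\ge4$ and $K\ge7$. Over all sizes in $[1,\rho]$ and all positive link probabilities that agree in the two directions,
$$\sup\ \max_{m,n}\frac{\pi_m/\pi_m^*}{\pi_n/\pi_n^*}=\Big(\frac{\rho+2}3\Big)^{M-1}.$$

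*Proof.* See Appendix H. ∎

## V. Numerical Results

The following values are exact calculations. No training experiments are reported.

**Common success probability.** Let $K=10$, and let the columns contain two copies of each shift of the periodic pattern $1,2,3,4,5$. Every plane has the same total, yet (3) gives
$$\frac{J_m^+}{J_m^-}=\frac{\frac28+\frac66+\frac{12}9+\frac{20}{12}+\frac5{10}}{\frac26+\frac69+\frac{12}{12}+\frac{20}{10}+\frac58}=\frac{38}{37}.$$
The factor $e^{-\mathcal V}$ doubles about every 26 planes. With a common $p$, this example is a limit on scalability and has little effect on ten planes.

**Link-dependent probabilities.** Take $M=K=10$, the dimensions used in [1], and $\rho=4$. By Proposition 1, a sample in one plane can receive almost $2^9=512$ times the weight of a sample in another. For the baseline of Remark 2, the ratio is at most $4$.

## VI. Conclusion

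For small imbalance and $K\ge7$, the parameter $\delta^3M/\sqrt{1+pC}$ determines how far the consensus rate of DFedSat extends beyond equal dataset sizes. With one gossip round, the same obstruction affects every three-point rule outside five families. Metropolis weights remove it. We have not optimized the constants or determined the worst case of DFedSat for $2\le K\le6$ and general $C$.

## Appendix A. Technical Preliminaries

We extend the sizes periodically and regard (1) and (2) as kernels on $\mathbb Z$. Put $\nu=pC/\ell^2$, so that $\nu\ell^2=pC$.

For a single sequence $D=(D_m)_{m\in\mathbb Z}$, let $Q_D$ be given by (1), and let $H_D=Q_D^C$. Write $Q_0,H_0$ when $D\equiv1$. Define
$$s_m=\tfrac13(D_{m-1}+D_m+D_{m+1}),\qquad \mu_m=D_ms_m,\qquad a_m=D_mD_{m+1}.$$
Since $\mu_mQ_D(m,m+1)=\mu_{m+1}Q_D(m+1,m)=pa_m/3$, the kernel $\mu_mH_D(m,n)$ is symmetric.

The law $Q_0^j(0,\cdot)$ is symmetric and log-concave. Unimodality and Fourier inversion give
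$$\|\nabla Q_0^j\|_{\infty\to\infty}=2Q_0^j(0,0)\lesssim(1+pj)^{-1/2}.\tag{6}$$

**Lemma 1.** There are absolute constants $r,\kappa>0$ with the following property. Put $\omega(j)=(\nu/\ell)e^{-\kappa|j|/\ell}$. For every complex sequence with $\|D-1\|_\infty\le r$ and all $m\ne n$,
$$|H_D(m,n)|\lesssim\omega(m-n),\qquad |(H_D-H_0)(m,n)|\lesssim\|D-1\|_\infty\,\omega(m-n).$$

Under Assumption 1, convexity gives the same bounds for $P$, with $\delta$ in place of $\|D-1\|_\infty$. We repeatedly use
$$\sum_j\omega(j)|j|^ie^{\kappa|j|/(2\ell)}\lesssim\nu\ell^i\qquad(0\le i\le4).$$
In particular, since $H_0$ has variance $2pC/3$,
$$\sum_nP(m,n)(n-m)^2=(2/3+O(\delta))\,pC.\tag{7}$$

**Lemma 2.** Let $K\ge7$ and $D_{mk}=1+\xi\varphi(\theta m+2\pi k/K)$ on $\mathbb Z$, where $\xi=\pm\delta$ and $\delta\le\delta_0$. The drift $\beta(m)=\sum_nP(m,n)(n-m)$ satisfies
$$\operatorname{sign}(\xi)\,\beta(m)\ge c\,\delta^3\nu\ell\qquad\text{for all }m.$$

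**Lemma 3.** Under Assumption 1, there is $h:\mathbb Z\to\mathbb R$ with $h(m+M)=h(m)+M'$, where $M'=(1+O(\delta))M$, such that
$$|h(n)-h(m)-(n-m)|\lesssim\delta(|n-m|+\ell),\qquad \|Ph-h\|_\infty\lesssim\delta^3\nu\ell.$$

## Appendix B. Proof of Lemma 1

We use the Combes–Thomas method [13]. Continuous analogues with complex coefficients appear in [14].

Write $Q_D=\mathrm{Id}-p\mathcal B$, where $\mathcal B=(3\mu)^{-1}L_a$ and $L_a$ has bilinear form $\sum_ma_m\nabla f(m)\nabla g(m)$. For small $r$, the tridiagonal matrix $\mathcal B$ has absolute row sums at most $2$. If $pC\le1$, then
$$|H_D(m,n)|\le\sum_{j\ge|m-n|}\frac{(2pC)^j}{j!}\lesssim pC\,e^{-|m-n|},$$
which is the first bound.

Suppose $pC>1$, and set
$$\Omega=\{|\lambda|<1/(pC)\}\cup\{|\arg\lambda|<\pi/6,\ |\lambda|<3/2\}.$$
For $\lambda\notin\Omega$ and $t\in[0,4/3]$, we have $|t-\lambda|\gtrsim t+|\lambda|$. Equip $L^2(\mathbb Z)$ with the norm
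$$\|f\|_\lambda^2=\|\nabla f\|_2^2+|\lambda|\|f\|_2^2.$$
When $D\equiv1$, Fourier transformation shows that $L_a/3-\lambda\mu$ maps this space onto its dual with inverse of norm $O(1)$. A general $D$ perturbs the operator by $O(r)$ in this norm. For small $r$ it remains invertible, so the spectrum of $\mathcal B$ lies in $\Omega$.

For $\lambda\in\partial\Omega$, conjugate the operator by the bounded weight
$$j\mapsto\exp\big(\kappa\sqrt{|\lambda|}\min(|j-n|,|m-n|)\big).$$
Adjacent weights have ratio $1+O(\kappa\sqrt{|\lambda|})$. The form therefore changes by $O(\kappa)\|f\|_\lambda\|g\|_\lambda$, and the inverse remains bounded for small $\kappa$. Moreover,
$$\|f\|_\infty^2\le2\|f\|_2\|\nabla f\|_2\le|\lambda|^{-1/2}\|f\|_\lambda^2,$$
so point evaluations have dual norm at most $|\lambda|^{-1/4}$. Consequently,
$$|(\lambda-\mathcal B)^{-1}(m,n)|\lesssim|\lambda|^{-1/2}e^{-\kappa\sqrt{|\lambda|}\,|m-n|}.$$

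On the rays and the outer arc of $\partial\Omega$, we have $|1-p\lambda|^2\le1-p|\lambda|/5$. On the inner arc, $|1-p\lambda|^C\le e$. Cauchy's formula for $(\mathrm{Id}-p\mathcal B)^C$ now gives
$$|H_D(m,n)|\lesssim e^{-\kappa|m-n|/\ell}\int_{\partial\Omega}|\lambda|^{-1/2}e^{-pC|\lambda|/10}\,|d\lambda|\lesssim\omega(m-n).$$

The second bound follows from the first by the Schwarz lemma on the complex line through $1$ and $D$. ∎

## Appendix C. Proof of Lemma 2

For the sequence $D_j=1+\xi\varphi(u+\theta j)$, define
$$G(\xi,u)=D_0\sum_nnH_D(0,n).$$
The plane totals equal $K$, so $\beta(m)=K^{-1}\sum_kG(\xi,\theta m+2\pi k/K)$.

By Lemma 1, $G$ is analytic in $\xi$ and is $O(\nu\ell)$ on $|\xi|\le r$. Its $i$-th Taylor coefficient $G_i(u)$ is a trigonometric polynomial of degree at most $2i$. Since $K\ge7$, the average over $k$ equals the circle average $\langle\cdot\rangle$ for $i\le3$. Thus
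$$\beta(m)=\sum_{i\le3}\xi^i\langle G_i\rangle+O(\delta^4\nu\ell).\tag{8}$$

We have $G_0=0$ by symmetry, and $\langle G_1\rangle=0$ because $\langle\varphi\rangle=0$. Write
$$G_2=\sum_{i,j}c_{ij}\,\varphi(u+\theta i)\varphi(u+\theta j).$$
Reflecting $D$ reverses the drift, so $c_{-i,-j}=-c_{ij}$. The circle average of the product is even in $i-j$. Hence $\langle G_2\rangle=0$.

To compute $\langle G_3\rangle$, regard $D=1+\xi\varphi$ as a function on the circle. Put $f_\pm=f(\cdot\pm\theta)$, $S=D_-+D+D_+$, and
$$B=\frac{D_+-D_-}{S},\qquad \mathcal Nf=\frac{D_+(f_+-f)+D_-(f_--f)}S.$$
The binomial theorem gives
$$G=\sum_{j=1}^C\binom Cjp^j\,D\,\mathcal N^{j-1}B.$$

Work modulo $\xi^4$, in the algebra of sums $\sum_{i\le3}\xi^if_i$ with $\deg f_i\le2i$. Its dimension is fixed, so the following Taylor expansions have absolute error constants:
$$\mathcal Nf=\frac{\theta^2}{3D^2}(D^2f')'+O(\theta^4\|f\|),\qquad B=\frac{2\theta D'}{3D}+O(\theta^3),$$
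$$\frac DS-\frac13=-\frac{\theta^2D''}{9D}+O(\theta^4).$$
Use $\langle D_+-D_-\rangle=0$ for $\langle DB\rangle$, and integrate by parts twice for $\langle D\mathcal NB\rangle$. Up to $O(\theta^5)$, both equal
$$-\frac{2\theta^3}9\Big\langle\frac{D'D''}D\Big\rangle=-\frac{\theta^3}9\Big\langle\frac{(D')^3}{D^2}\Big\rangle=\frac{2\theta^3\xi^3}{81}\pmod{\xi^4}.$$
The last step uses $\langle(\varphi')^3\rangle=-2/9$.

For $j\ge3$, the norm of $D\mathcal N^{j-1}B$ is at most $A^j\theta^{2j-1}$. Since $pC\theta^2\le1$, summing over $j$ yields
$$\langle G_3\rangle=\frac{2\theta^3}{81}\Big(pC+p^2\binom C2\Big)+O(\theta^5pC\ell^4).$$
The factor in parentheses is at least $pC\ell^2/2$. With $\theta=\theta_0/\ell$, we obtain
$$\langle G_3\rangle\ge\theta_0^3\,(1/81-A\theta_0^2)\,\nu\ell.$$
Fix $\theta_0$ so that this is positive. Then choose $\delta_0$ small enough to absorb the remainder in (8). ∎

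## Appendix D. Proof of Lemma 3

We first show that the second-order drift of an averaged coordinate has bounded partial sums. We then remove that drift with a correction.

**The averaged coordinate.** Define $h_k$ by $h_k(0)=0$ and $\nabla h_k(m)=1/(D_{mk}D_{m+1,k})$. Then $Q_kh_k=h_k$. Let $\operatorname{av}$ denote the uniform average over $k$, and put
$$\bar h=\operatorname{av}h_k,\qquad g_k=\bar h-h_k.$$
Thus $\operatorname{av}g_k=0$, $|\nabla g_k|\lesssim\delta$ and $\nabla\bar h=1+O(\delta)$.

Let $\mu_k,s_k$ be the sequences of Appendix A for column $k$. Set $\mathcal L_k=\mu_k(Q_k^C-\mathrm{Id})$ and $\mathcal L_0=H_0-\mathrm{Id}$. By Lemma 1,
$$\frac{\bar D}K(P\bar h-\bar h)=\operatorname{av}\,s_k^{-1}\mathcal L_kg_k=e_1+\operatorname{av}\,(s_k^{-1}-1)\mathcal L_0g_k+O(\delta^3\nu\ell),\tag{9}$$
where $e_1=\operatorname{av}(\mathcal L_k-\mathcal L_0)g_k$.

Call a periodic sequence $e$ *removable* if
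$$\|e\|_\infty\lesssim\delta^2\nu\ell,\qquad \sup_{i\le j}\Big|\sum_{m=i}^je(m)\Big|\lesssim\delta^2pC.$$
Each $\mathcal L_k$ is symmetric with zero row sums. Hence $e_1(m)$ is a sum over $n$ of terms antisymmetric in $(m,n)$, each of size $O(\delta^2|m-n|\omega(m-n))$. In a sum over an interval, only pairs crossing an endpoint survive. So $e_1$ is removable.

For the middle term of (9), put $y_k(m)=D_{mk}-\bar D_m/K$. Then
$$\nabla g_k(m)=y_k(m)+y_k(m+1)+O(\delta^2).$$
It follows that
$$\mathcal L_0g_k(m)=\sum_j\Gamma(j)y_k(m+j)+O(\delta^2\nu\ell),$$
where $\Gamma$ is odd and $\Gamma(j)=H_0(0,j)+2\sum_{n>j}H_0(0,n)$ for $j>0$. In particular, $\sum_j|\Gamma(j)|\lesssim\nu\ell$ and $\sum_j|j\Gamma(j)|\lesssim pC$.

Also, $s_k^{-1}(m)-1=-\frac13\sum_{|i|\le1}(D_{m+i,k}-1)+O(\delta^2)$. Since $\operatorname{av}y_k=0$ and $\Gamma$ is odd, the middle term of (9) equals $e_2+O(\delta^3\nu\ell)$, where
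$$e_2(m)=-\frac16\operatorname{av}\sum_{|i|\le1}\sum_j\Gamma(j)\big[y_k(m+i)y_k(m+j)-y_k(m-i)y_k(m-j)\big].$$
The second product is the first with $m$ replaced by $m-i-j$. The bracket therefore has interval sums $O(\delta^2|i+j|)$, and $e_2$ is removable.

Put $e=e_1+e_2$. Since $\bar D/K=1+O(\delta)$,
$$P\bar h-\bar h=e+O(\delta^3\nu\ell).\tag{10}$$

**The correction.** A periodic sequence with bounded partial sums has mean zero. Thus $e=\nabla E$ for a periodic $E$ with $\|E\|_\infty\lesssim\delta^2pC$, and the series
$$\tilde h=\sum_{t\ge0}H_0^te,\qquad u=\frac1C\sum_{j\ge0}Q_0^je$$
converge to periodic sequences.

The centered second difference of $u$ is $-3e/(pC)$, and $\nabla u$ has mean zero. Hence $|\nabla u|\lesssim\delta^2$. Applying (6) to three factors gives
$$\|(Q_0-\mathrm{Id})Q_0^je\|_\infty=\tfrac p3\|\nabla^3Q_0^jE\|_\infty\lesssim p(1+pj)^{-3/2}\,\delta^2pC.$$
Comparing the two series in blocks of $C$ terms, we get
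$$\|\tilde h-u\|_\infty\le2\|e\|_\infty+\sum_{j\ge C}\|(Q_0-\mathrm{Id})Q_0^je\|_\infty\lesssim\delta^2\nu\ell.$$
Therefore $|\tilde h(n)-\tilde h(m)|\lesssim\delta^2(|n-m|+\ell)$.

By construction $(H_0-\mathrm{Id})\tilde h=-e$, and Lemma 1 gives $(P-H_0)\tilde h=O(\delta^3\nu\ell)$. With (10), this proves the lemma for $h=\bar h+\tilde h$. ∎

## Appendix E. Proof of Theorem 1

If $z<z_0$, take equal sizes. The function $\cos(2\pi m/M)$ has eigenvalue
$$\big(1-\tfrac{2p}3(1-\cos(2\pi/M))\big)^C.$$
Hence $\tau\gtrsim T_0$, which suffices. From now on, let $z\ge z_0$ and use (5). Put $R_0=\ell/\delta$, so that $R_0\le M/20$.

**Drift away from the breaks.** Let $m$ be at distance at least $R_0$ from $(M/4)\mathbb Z$. Couple each column walk from $m$ with the corresponding walk of Lemma 2 until it has moved distance $R_0/2$.

By Lemma 1, a column walk of at most $C$ steps, from any starting point, has displacement at most $R_0/4$ with probability at least $1/2$. The strong Markov property then gives, for either walk $Y$,
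$$\Pr\Big[\max_{j\le C}|Y_j-m|\ge R_0/2\Big]\le2\Pr[|Y_C-m|\ge R_0/4]\lesssim\nu e^{-c/\delta}.$$
By Cauchy–Schwarz, the mean displacements differ by $O(\nu\ell e^{-c/\delta})$. For small $\delta_0$, Lemma 2 therefore gives
$$\sigma_m\beta(m)\ge c_1\delta^3pC/\ell\tag{11}$$
at all such $m$, for an absolute $c_1>0$.

**Slow consensus.** Let $x$ be the signed distance from one of the points $0$ and $M/2$. Define
$$V(x)=\cosh\big(\gamma(|x|-R_0)_+\big)-1.$$
Then $|V'|\ge\gamma V$, and $V''(x+j)\le\gamma^2(V(x)+1)e^{\gamma|j|}$ almost everywhere. For $|x|\le M/5$ and $\gamma\le\kappa/(2\ell)$, Taylor's formula and (11) give
$$PV-V\le-c_1\delta^3(pC/\ell)\gamma V+A_0\gamma^2pC(V+1).$$
Choose $\gamma=c_1\delta^3/(A_0\ell)$, so that the right side equals $A_0\gamma^2pC$.

Start the chain at a plane with $|x|\le1/2$. By optional stopping, it leaves $|x|\le M/5$ within $t$ steps with probability at most $A_0\gamma^2pCt/V(M/5)$. The arcs around $0$ and $M/2$ are disjoint. While this probability is at most $1/5$, the two corresponding rows of $P^t$ are at distance at least $3/5$. Since $\gamma M=c_1z/A_0$,
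$$\tau\ge\frac{\cosh(3\gamma M/20)-1}{5A_0\gamma^2pC}\gtrsim\frac{M^2}{pC}\,e^{cz}\gtrsim T_0e^{cz}.$$

**Concentration.** Put $R=A_1\ell/\delta^3$ for a large constant $A_1$. Take $z_0$ large enough that $R+3R_0\le M/4$. Let $U$ be a function of the distance to $(M/2)\mathbb Z$ whose slope in that distance:

- is zero up to $R_0$;
- rises linearly to one at $R_0+R$ and stays there until $M/4-2R_0$;
- falls linearly to zero at $M/4-R_0$ and remains zero.

Then $U''\le1/R$. Stationarity, (7) and (11) give
$$0=\pi^\top(PU-U)\le-c_1\delta^3(pC/\ell)\,\pi(|U'|=1)+ApC/R.$$
For large $A_1$, this forces $\pi(|U'|=1)\le1/20$.

By Theorem 2, whose proof does not use this appendix, the planes within $2R_0$ of $M/4$ or $3M/4$ have mass $O(R_0z/M)=O(\delta^2)\le1/20$. The remaining mass, at least $9/10$, lies on $O(R)$ planes. Cauchy–Schwarz gives $1+\chi^2\gtrsim M/R\gtrsim z$. Increasing $z_0$ completes the proof. ∎

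## Appendix F. Proof of Theorem 2

Let $X$ be the chain $P$, and let $Z$ be a one-step increment of $h(X)$. Lemmas 1 and 3 and (7) give, from every state,
$$|\mathbb EZ|\lesssim\delta^3pC/\ell,\qquad \mathbb EZ^2\ge pC/2,\qquad \mathbb E|Z|^ie^{c|Z|/\ell}\lesssim\nu\ell^i\quad(1\le i\le3).\tag{12}$$
The same bounds hold for increments of $h(X)-h(Y)$, where $Y$ is an independent copy. Let $\Lambda=A_2\ell$ for a large constant $A_2$. The constants $A_2,\dots,A_5$ are fixed before the final choice of $\delta_0$.

**Bringing two copies close.** Suppose $M\ge2\Lambda$, since otherwise all planes are already within distance $O(\ell)$. From (12) and $e^{-x}\ge1-x+x^2/2-x^3/6$,
$$\mathbb Ee^{-\alpha Z}-1\ge\alpha^2pC/8\qquad\text{for }A_3\delta^3/\ell\le\alpha\le1/\Lambda.\tag{13}$$
Put $\gamma=A_3\delta^3/\ell+1/M$, which lies in this range, and define
$$\Phi(y)=\frac{1-e^{-\gamma y}}\gamma+\Lambda(1-e^{-y/\Lambda}).$$

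Let $y\in[0,M'/2]$ be the distance from $h(X)-h(Y)$ to $M'\mathbb Z$. After a possible sign change of $Z$, its next value is at most $|y+Z|$. Moreover,
$$\Phi(|y+Z|)\le\Phi(y+Z)+4|Z|e^{|Z|/\Lambda}\,\mathbf 1\{|Z|>y\}.$$
By (12) and (13), the expected change of $\Phi(y)$ is at most
$$-\frac{pC}8\Big(\gamma e^{-\gamma y}+\frac{e^{-y/\Lambda}}\Lambda\Big)+\frac{ApC}\ell e^{-2y/\Lambda}.$$
For $y\ge A_4\ell$, the last term is absorbed by the term containing $e^{-y/\Lambda}$. The expected change is then at most $-pC\gamma e^{-\gamma M}/8$.

Since $0\le\Phi(y)\le M'$, optional stopping shows that $y<A_4\ell$ is reached in expected time $O(M^2e^{Az}/(pC))$. By Lemma 3, the copies are then at ring distance $O(\ell)$.

**Coupling.** Put $n=\lceil A_5/\nu\rceil$. For large $A_5$, (6) shows that the two corresponding rows of $H_0^n$ are within total variation distance $1/4$. By Lemma 1, each row of $P^n$ is within $O(n\delta\nu)\le1/8$ of the same row of $H_0^n$.

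The copies can therefore be coupled within $n$ further steps with probability at least $1/2$. On failure, we repeat the procedure. Since $1/\nu\le T_0$, the expected coupling time is $O(T_0e^{Az})$. Markov's inequality gives the bound on $\tau$.

**Stationary weights.** Extend $\pi$ periodically. We claim that, for every $m$,
$$\sum_{|n-m|\le\ell}\pi_n\lesssim\delta^3+\ell/M.\tag{14}$$
This is immediate if $M'<2\Lambda$. Otherwise, let $W$ be an $M'$-periodic $C^1$ function, even about $h(m)$, with
$$W''(y)=\Lambda^{-1}\mathbf 1\{\operatorname{dist}(y,h(m)+M'\mathbb Z)\le\Lambda\}-2/M'.$$
Then $|W'|\le1$. For large $A_2$, we have $\mathbb E[Z^2;|Z|\le\Lambda/2]\ge pC/4$, and $|h(n)-h(m)|\le\Lambda/2$ whenever $|n-m|\le\ell$. Taylor's formula and stationarity of $W(h(X))$ give
$$0\ge-\frac{A\delta^3pC}\ell-\frac{ApC}M+\frac{pC}{8\Lambda}\sum_{|n-m|\le\ell}\pi_n,$$
which proves (14).

On $\mathbb Z$, a jump has second moment $\gtrsim\nu\ell^2$ and fourth moment $\lesssim\nu\ell^4$. Cauchy–Schwarz gives $1-P(m,m)\gtrsim\nu$. Lemma 1 and (14) give
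$$\pi_m(1-P(m,m))=\sum_{n\ne m}\pi_nP(n,m)\lesssim\frac\nu\ell\Big(\delta^3+\frac\ell M\Big).$$
Hence $\pi_m\lesssim(1+z)/M$. Finally, $\chi^2\le\max_m\pi_m/\pi_m^*\lesssim1+z$. ∎

## Appendix G. Proof of Theorem 3

For a general rule, (3) becomes
$$J_m^+=\sum_k\psi(D_{m-1,k},D_{mk},D_{m+1,k}),\qquad J_m^-=\sum_k\psi(D_{m+2,k},D_{m+1,k},D_{mk}).$$
The five families are, in order, the cases $s=0,2,1,-1,3$ of the identity
$$\psi(D_2,D_1,D_0)=\psi(D_{s-1},D_s,D_{s+1})\quad\text{for all sequences }D.\tag{15}$$

**Telescoping rules.** Under (15), $J_m^-=J_{m+s}^+$. The potential (4) is therefore periodic, with oscillation bounded in terms of the rule. Thus $P$ is reversible with $\pi_m=\Theta(1/M)$. Its transition probabilities to neighbors are $\Theta(p)$, and its holding probabilities are bounded below. Comparison gives absolute spectral gap $\Omega(p/M^2)$, which proves the first claim.

**Other rules have a tilted period.** Consider arrays of period five. Let $N_D$ count the columns equal to $D\in\mathcal D^{\mathbb Z_5}$. Each $J_m^\pm$ is a nonzero linear form in $N$, and
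$$\Pi(N)=\prod_{m\in\mathbb Z_5}J_m^+-\prod_{m\in\mathbb Z_5}J_m^-$$
is homogeneous of degree five.

Suppose that $\Pi$ vanishes at all nonnegative integer points with $\sum_DN_D=K$. These points determine polynomials of degree at most $K$ on that hyperplane. Indeed, the products $\prod_D\binom{N_D}{\alpha_D}$ with $\sum_D\alpha_D=K$ are Lagrange polynomials for the points, and their number equals the dimension of the space. Since $K\ge5$, $\Pi$ vanishes on the hyperplane, and hence everywhere by homogeneity.

Unique factorization now makes $J_0^-$ proportional to some $J_s^+$, with $-1\le s\le3$. The two forms have the same sum of coefficients, so they are equal. The indices in (15) span at most five consecutive integers, so (15) holds for all sequences.

Thus a non-telescoping rule has a five-periodic array with $K$ columns whose potential changes by a nonzero amount per period. The mirror image of this array has the opposite change.

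**Valleys trap the chain.** On $\mathbb Z$, the chain is reversible with respect to $\bar D_me^{-\mathcal V(m)}$. Call $i<j<n$ a *valley of depth* $H$ if $\mathcal V(i),\mathcal V(n)\ge\mathcal V(j)+H$.

Put $\rho=\max\mathcal D/\min\mathcal D$. Reversibility gives $P^t(j,i),P^t(j,n)\le\rho e^{-H}$ for all $t$. Starting at $j$, the chain therefore reaches an endpoint within $t$ steps with probability at most $2\rho te^{-H}$. Two such valleys with disjoint interiors on the ring imply
$$\tau\ge e^H/(10\rho).\tag{16}$$

For (a), fill four nearly equal arcs alternately with the tilted array and its mirror image. The junctions change the potential by $O(1)$. This gives two valleys of depth $\Omega(M)$, and (16) applies.

For (b), the increments $\nabla\mathcal V(m)$ on an infinite i.i.d. array are bounded, stationary and $3$-dependent. They have mean zero by reflection. Let
$$\varsigma^2=\sum_{|j|\le3}\operatorname{Cov}(\nabla\mathcal V(0),\nabla\mathcal V(j)).$$
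On a ring of ten planes, the sum of the increments has mean zero and variance exactly $10\varsigma^2$. This sum is nonzero on two copies of the tilted period, an event of positive probability. Hence $\varsigma>0$.

By the invariance principle for bounded, finitely dependent stationary sequences [15], $(\mathcal V(\lfloor Mt\rfloor)-\mathcal V(0))/\sqrt M$ converges in law to $\varsigma$ times Brownian motion on $[0,1]$. Closing the ring changes only $O(1)$ increments.

Brownian motion almost surely has a valley of positive depth in each half of $[0,1]$. For small $c'>0$, both depths exceed $2c'/\varsigma$ with probability greater than $1-\epsilon$. This condition defines an open set of paths, so the portmanteau theorem and (16) prove (b). ∎

## Appendix H. Proof of Proposition 1

Multiply the $k$-th terms of (3) by the success probability of their link, and put $R=(\rho+2)/3$. The sums $S_{mk}$ and $S_{m+1,k}$ share two terms, so their ratio lies in $[1/R,R]$. The same holds for $J_m^+/J_m^-$.

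Let $u_m=\pi_m/\pi_m^*$. By stationarity, the current $u_mJ_m^+-u_{m+1}J_m^-$ does not depend on $m$. If it is nonnegative, then $u_{m+1}\le Ru_m$ for all $m$. Otherwise, $u_m\le Ru_{m+1}$ for all $m$. In both cases, $\max u/\min u\le R^{M-1}$.

For the converse, assign a column $k(m)$ to each $m=0,\dots,M-2$, using different columns for indices at ring distance at most three. Greedy coloring needs at most seven columns. Set $D_{m+2,k(m)}=\rho$, and let all other sizes equal one.

Give the link from $(m,k(m))$ to $(m+1,k(m))$ success probability one, and let all other link probabilities tend to zero. The limiting chain is an irreducible path with $u_{m+1}=Ru_m$ on each of its $M-1$ edges. Continuity of the stationary distribution completes the proof. ∎

## References

[1] M. Yang, J. Zhang, and S. Liu, "DFedSat: Communication-efficient and robust decentralized federated learning for LEO satellite constellations," arXiv:2407.05850, 2024.

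[2] F. Fagnani and S. Zampieri, "Average consensus with packet drop communication," *SIAM J. Control Optim.*, vol. 48, 2009.

[3] P. Frasca and J. M. Hendrickx, "On the mean square error of randomized averaging algorithms," *Automatica*, vol. 49, 2013.

[4] "Row-stochastic matrices can provably outperform doubly stochastic matrices in decentralized learning," arXiv:2511.19513.

[5] L. Liang, Y. Song, and K. Yuan, "Decentralized optimization over time-varying row-stochastic digraphs," arXiv:2512.24483.

[6] A. Olshevsky and J. N. Tsitsiklis, "Degree fluctuations and the convergence time of consensus algorithms," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[7] R. Huang and T. Kumagai, "Stability and instability of Gaussian heat kernel estimates for random walks among time-dependent conductances," *Electron. Commun. Probab.*, vol. 21, 2016.

[8] A. Dembo, R. Huang, and T. Zheng, "Random walks among time increasing conductances: Heat kernel estimates," *Probab. Theory Related Fields*, vol. 175, 2019.

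[9] G. P. Harmer and D. Abbott, "Losing strategies can win by Parrondo's paradox," *Nature*, vol. 402, 1999.

[10] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Phys. Rep.*, vol. 361, 2002.

[11] Ya. G. Sinai, "The limiting behavior of a one-dimensional random walk in a random medium," *Theory Probab. Appl.*, vol. 27, 1982.

[12] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

[13] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Commun. Math. Phys.*, vol. 34, 1973.

[14] P. Auscher, A. McIntosh, and P. Tchamitchian, "Heat kernels of second order complex elliptic operators and applications," *J. Funct. Anal.*, vol. 152, 1998.

[15] P. Billingsley, *Convergence of Probability Measures*, 2nd ed. Wiley, 1999.
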